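\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb,hyperref,enumerate,parskip}
\usepackage{algorithm,algorithmic}
\usepackage[square,numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\sep}{\,\|\,}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}

\title{The Time Scales of Feature Learning in\\ Mirror Mean-Field Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

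\begin{document}
\maketitle

\begin{abstract}
The mean-field Langevin dynamics trains two-layer networks to global optimality, but its general learning guarantees for isotropic data in dimension $d$ require order $d$ samples and time exponential in $d$. We show that for sparse features both costs disappear under the mirror mean-field Langevin dynamics with the entropic mirror map and a sparse Dirichlet prior. For every data distribution and every $k$, from time $\widetilde O(d^k)$ onward the network competes with the best bounded network whose neurons each read $k$ coordinates, using $O(\log d)$ neurons and samples. With a trainable gate on the inputs, we determine the learning curve of every sparse polynomial on the hypercube: at time $d^\zeta$, for non-integer $\zeta$, the network computes the part of the target reachable by leaps of at most $\lfloor\zeta\rfloor$ new coordinates, and nothing more. All layers are trained simultaneously on one sample of size $d^{o(1)}$. The proofs need only the mirror Poincar\'e inequality of the prior, and they include a uniform-in-time bound on the sensitivity of a reversible diffusion to its potential.
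\end{abstract}

\section{Introduction}
Noisy gradient descent on a wide two-layer network minimizes an entropy-regularized functional of the distribution $\mu$ of its neurons,
\begin{equation}\label{eq:L}
\mathcal L(\mu):=F(\mu)+\lambda\,\mathsf{Ent}(\mu),\qquad \mu\in\mathcal P(\mathcal X),
\end{equation}
where $F$ is the regularized training risk, $\mathsf{Ent}(\mu)=\int\mu\log\mu$, and $\lambda>0$ is the temperature \citep{mei}. On Euclidean space, the gradient flow of \eqref{eq:L} is the mean-field Langevin dynamics (MFLD). Since $F$ is convex, MFLD converges globally, at a rate set by a log-Sobolev inequality (LSI) \citep{nitanda,chizat}.

The resulting learning guarantees are expensive. MFLD learns a $k$-sparse parity from about $d$ samples, but the bound on its running time is exponential in $d$ \citep{suzuki}. The same holds for multi-index models on isotropic data, and \citet{mousavi} single out polynomial running time as a main open issue. The sample size is also far from the $O(\log d)$ that suffices information-theoretically for sparse targets. Rotation-equivariant algorithms, such as MFLD with weight decay, need $\Omega(d)$ samples in the worst case even when the label depends on one coordinate \citep{ng}.

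In convex optimization, the usual way to replace $d$ by $\log d$ is to change the geometry. Building on the mirror Langevin dynamics \citep{zhang,chewi}, \citet{gukim} introduced the mirror mean-field Langevin dynamics (MMFLD),
\begin{equation}\label{eq:mmfld}
X_t=\nabla\phi^*(Y_t),\qquad dY_t=-\nabla\frac{\delta F(\mu_t)}{\delta\mu}(X_t)\,dt+\sqrt{2\lambda\nabla^2\phi(X_t)}\,dB_t ,
\end{equation}
where $\mu_t=\operatorname{Law}(X_t)$ and $\nabla\phi$ is a mirror map on a convex domain $\mathcal X$. They give convergence rates under a uniform mirror LSI, observe in experiments that MMFLD outperforms projected MFLD, and ask for a theory based on the mirror Poincar\'e inequality.

This leaves open whether the geometry provably changes what a network learns from given data in a given time. We show that it does, and we identify the time at which each feature is learned. Appendix \ref{app:related} discusses earlier work and the ideas we borrow from it.

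\subsection{Contributions}
We run the $N$-particle MMFLD with the entropic mirror map and a Dirichlet prior with parameters $1/d$. The dynamics has one accuracy parameter and is not told the sparsity of the target.

\begin{itemize}
\item \textbf{An oracle inequality on every time scale (Section \ref{sec:simplex}).} For any data distribution and all $k$ simultaneously, after time $\widetilde O(d^k)$ the network is nearly as good as the best bounded network with fan-in $k$. At fixed accuracy, the width and the sample size are $O(\log d)$. The exponent $k$ is sharp.
\item \textbf{The learning curve (Section \ref{sec:gated}).} Suppose each input has a trainable gate, and the target $f_*$ is a bounded-degree polynomial on the hypercube whose nonzero coefficients have size $d^{-o(1)}$. Let $f_*^{(q)}$ be the part of $f_*$ reachable by adding at most $q$ new coordinates at a time. The network $f_t$, trained on a fixed sample of size $d^{o(1)}$, satisfies
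\[
\E\big\|f_{d^\zeta}-f_*^{(\lfloor\zeta\rfloor)}\big\|_{L^2}^2\longrightarrow0\qquad\text{for every non-integer }\zeta>0 .
\]
This is the plateau structure that \citet{leap} proposed for SGD. We prove both the upper and the lower time bounds, with all layers trained together and no genericity condition.
\item \textbf{Stability before mixing (Section \ref{sec:tools}).} Changing the potential by $\varepsilon$ in sup norm changes the law of the dynamics by $O(\Lambda\varepsilon)$ in total variation at every time, where $\Lambda$ is the \emph{logarithm} of the warmness of the initialization. This transfers lower bounds as well as upper bounds from the population risk to a finite sample.
\end{itemize}

Section \ref{sec:discrete} gives two discretizations with polynomial oracle complexity. Exhaustive search has long been known to learn these classes in polynomial time \citep{lee}. Our results concern what MMFLD itself does. To our knowledge, they are the first guarantees for a mean-field Langevin method that combine polynomial time with logarithmic sample size.

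\paragraph{Notation.} We write $[d]=\{1,\dots,d\}$ and $\Delta_D$ for the probability simplex in $\R^D$. The oscillation of a function is its supremum minus its infimum. On $\{\pm1\}^d$, $\chi_S(z)=\prod_{j\in S}z_j$ and $\hat f(S)=\E[f\chi_S]$. The letters $C,c$ denote positive constants that may change from line to line. They are absolute, except in Section \ref{sec:gated} and its proofs, where they may depend on the degree $k$ and the activation. For fixed $k$ and activation, $\widetilde O$ hides polynomial factors in $\log d$ and the inverse accuracy.

\section{Preliminaries}\label{sec:prelim}

\subsection{Entropic Mirror Langevin Dynamics}
Along the simplex, the entropy $\phi(x)=\sum_jx_j\log x_j$ has inverse Hessian $G(x)=\operatorname{diag}(x)-xx^\top$. We identify $[0,1]$ with $\Delta_2$, where this reads $G(x)=x(1-x)$. Our state space $\Omega$ is always a finite product of simplices, called \emph{blocks}. The \emph{prior} $\pi$ is a product of Dirichlet laws $\Dir(\alpha)$, one per block, each with $|\alpha|:=\sum_j\alpha_j\in[1,4]$.

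For a smooth potential $U$, the mirror Langevin dynamics with target $\nu_*\propto e^{-U}\pi$ is given block by block, in primal coordinates, by
\begin{equation}\label{eq:wf}
dX_t=\big(\alpha-|\alpha|X_t-G(X_t)\nabla U(X_t)\big)\,dt+\sqrt{2G(X_t)}\,dB_t .
\end{equation}
Its law solves $\partial_t\nu_t=\nabla\cdot(\nu_tG\nabla\log\frac{\nu_t}{\nu_*})$. This is the Wright--Fisher diffusion with mutation and selection. If $\alpha_j<1$, the path touches the boundary, where the dual coordinates are infinite, but \eqref{eq:wf} remains well posed.

Write $\Gamma(u,v)=\langle\nabla u,G\nabla v\rangle$, summed over blocks, and $\Gamma(u)=\Gamma(u,u)$. We use three standard facts.

First, \eqref{eq:wf} has a unique weak solution, and its semigroup $P_t$ preserves smooth functions on $\Omega$ \citep{ethier,epstein}. Its generator is $L=L_0-\Gamma(U,\cdot)$, where $L_0$ is the generator for $U=0$, and $\int uLv\,d\nu_*=-\int\Gamma(u,v)\,d\nu_*$.

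Second, on one block $L_0$ has spectral gap $|\alpha|$; see \citep{stannat}. By tensorization, $\pi$ and each of its factors satisfy the mirror Poincar\'e inequality
\begin{equation}\label{eq:pi}
\Var_\pi(u)\le\int\Gamma(u)\,d\pi .
\end{equation}
The constant does not deteriorate as individual $\alpha_j$ tend to zero. This is what the entropic geometry contributes.

Third, suppose $\nabla U(X_t)$ is replaced by $\nabla U(X_t)+e_t$, with $e$ bounded and adapted. By Girsanov's theorem, the path laws on $[0,t]$, taken in either order, satisfy
\begin{equation}\label{eq:girsanov}
\KL(\mathbb P\sep\mathbb P')=\frac14\,\E_{\mathbb P}\int_0^t\langle e_\tau,G(X_\tau)e_\tau\rangle\,d\tau .
\end{equation}

\subsection{Mean-Field Networks}
Let $\cD$ be a distribution of examples $(z,y)\in[-1,1]^d\times[-1,1]$, with $d\ge2$. The network is trained on the risk $R(f)=\E_{\cD}\,\ell(f(z),y)$, where $\cD$ may be an empirical or a population distribution. We set $z_0=1$ and write $\sigma_v(z)=\sigma(\sum_{j=0}^dv_jz_j)$ for $v\in\R^{d+1}$.

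\begin{assumption}[Activation and loss]\label{a:loss}
The activation $\sigma$ is smooth and odd, and $|\sigma^{(j)}|\le b^j$ for $0\le j\le3$ and some $b\ge1$. The loss $\ell\ge0$ is smooth, $\ell(0,y)\le1$, and its derivatives in the first argument satisfy $0\le\ell''\le1$ and $|\ell'''|\le1$.
\end{assumption}
This covers $\tanh$ and $\sin$ at any scale, the logistic loss, and the square loss $\frac12(u-y)^2$.

A neuron is a point $(a,w)$ of $\mathcal X=[0,1]\times\Delta_{2d+2}$. We write $w=(w^+,w^-)$, so that $w^+-w^-$ ranges over the $\ell_1$ ball of $\R^{d+1}$. For $\bx=(a_i,w_i)_{i\le N}$, the \emph{simplex network}, its objective and its potential are
\begin{equation}\label{eq:net}
\Phi_i=\sigma_{w_i^+-w_i^-},\qquad f_{\bx}=\frac AN\sum_{i=1}^Na_i\Phi_i,\qquad F(\bx)=R(f_\bx)+\frac{\gamma A}N\sum_{i=1}^Na_i,\qquad U=\frac N\lambda F .
\end{equation}
Under the prior, $a_i$ is uniform and $w_i\sim\Dir(\alpha)$, with $\alpha_0^\pm=1$ and $\alpha^\pm_j=1/d$ for $j\in[d]$.

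With these choices, \eqref{eq:wf} is the $N$-particle version of \eqref{eq:mmfld}, with time rescaled by $\lambda$. The prior corresponds to adding the linear term $\lambda(1-\frac1d)\int\sum_{j\ge1}\log(w_j^+w_j^-)\,d\mu$ to $F$. This is the boundary potential from the simplex experiment of \citep{gukim}, with the opposite sign. We denote the solution by $\bX_t$ and write $f_t=f_{\bX_t}$.

\begin{assumption}[Parameters]\label{a:par}
For an accuracy $\gamma\in(0,\frac12]$ and a sufficiently large absolute constant $C_0$,
\[
A=\gamma^{-3},\qquad\lambda=\frac{\gamma^2}{C_0b^2\log(bd/\gamma)},\qquad N\ge N_0:=\lceil A^2/\lambda\rceil,\qquad \nu_0\propto e^{-A\sum_ia_i}\,\pi .
\]
\end{assumption}
Thus $N_0=O(\log d)$ for fixed $\gamma$ and $b$. Each of $b$, $A$, $1/\lambda$ and $\log d$ is at most $N_0$, so we express polynomial overheads as powers of $N_0$. Let $M\in[1,2A]$ be a bound on $|\ell'|$ over $[-A,A]$. The choice $M=2A$ always works, because $(\ell')^2\le2\ell$ and $\ell''\le1$.

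\section{Mirror Langevin Dynamics before Mixing}\label{sec:tools}
We never show that $\nu_t$ is close to $\nu_*$. We rely instead on two estimates that hold however slowly the dynamics mixes. Both are proved in Appendix \ref{app:tools}. Let
\[
\cE(\nu):=\int\Gamma\Big(\sqrt{d\nu/d\nu_*}\Big)\,d\nu_* ,
\]
which is one quarter of the mirror Fisher information.

\begin{definition}[Warm start]
For $\Lambda\ge1$, we call $\nu_0$ \emph{$\Lambda$-warm for $U$} if $\log(d\nu_0/d\nu_*)$ is smooth and has oscillation at most $\Lambda$.
\end{definition}

\begin{proposition}[Fisher information]\label{prop:fisher}
If $\nu_0$ is $\Lambda$-warm for $U$, then $\int_0^\infty\cE(\nu_t)\,dt\le\Lambda/4$, and $\cE(\nu_t)\le\Lambda^2/t$ for every $t>0$.
\end{proposition}

\begin{theorem}[Uniform-in-time stability]\label{thm:stab}
Let $\nu_0$ be $\Lambda$-warm for both $U$ and $U'$, and let $\nu_t,\nu'_t$ be the laws of the corresponding solutions of \eqref{eq:wf}. Then
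\[
\sup_{t\ge0}\TV(\nu_t,\nu_t')\le4\Lambda\,\|U-U'\|_\infty .
\]
\end{theorem}
The bound obtained from \eqref{eq:girsanov} grows like $\sqrt t$. Comparing empirical and population training up to time $d^k$ in that way would cost about $d^k$ samples. Theorem \ref{thm:stab} reduces the cost to a power of $\log d$.

\section{Feature Learning over the Simplex}\label{sec:simplex}

\begin{definition}[Networks of fan-in $k$]
Let $\mathcal V_k$ be the set of $v\in\R^{d+1}$ with $\|v\|_1\le1$ and at most $k$ nonzero entries among $v_1,\dots,v_d$. Let $\mathcal F_k(B)$ be the set of functions $\int\sigma_v\,d\varrho(v)$, where $\varrho$ is a nonnegative measure on $\mathcal V_k$ of mass at most $B$.
\end{definition}
Signed combinations are included because $\sigma$ is odd. Different neurons may read different coordinates, so a function in $\mathcal F_k(B)$ can depend on all $d$ inputs.

\begin{theorem}\label{thm:oracle}
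Suppose Assumptions \ref{a:loss} and \ref{a:par} hold. Let $r=\lceil5Mb^2/\gamma\rceil$ and $T_k=N_0^C\,(rd)^{\min(k,r)}$. For every $\cD$, every $k\ge0$ and $B\ge0$, and every $t\ge NT_k$, the simplex network satisfies
\[
\E\,R(f_t)\le\E\,F(\bX_t)\le\inf_{f\in\mathcal F_k(B)}R(f)+C\gamma(1+B).
\]
The same bound holds at a uniformly random time in $[0,t]$ as soon as $t\ge T_k$, uniformly in $N\ge N_0$.
\end{theorem}
The proof is in Appendix \ref{app:oracle}. The penalty on the amplitudes keeps many neurons \emph{dormant}, meaning that $a_i$ is too small for $w_i$ to affect the potential. Dormant neurons explore the prior at the rate given by \eqref{eq:pi}. If the residual correlates with some neuron of fan-in $k$, then it correlates with a set of neurons of prior mass about $d^{-k}$, and dormant neurons that enter this set grow. This keeps the Fisher information above roughly $d^{-k}$, which Proposition \ref{prop:fisher} rules out at later times.

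A bounded-perturbation argument would cost $e^{O(AM/\lambda)}=d^{\operatorname{poly}(b/\gamma)}$, with the accuracy in the exponent. In Theorem \ref{thm:oracle} the exponent is at most $k$, and Theorem \ref{thm:curve} below shows that $k$ is attained for parities. Taking $k=d$ gives approximate global optimality among all $\ell_1$-constrained networks, in time polynomial in $d$ for fixed $\gamma$.

\begin{corollary}\label{cor:gen}
In the setting of Theorem \ref{thm:oracle}, suppose that $|\ell'|\le1$. Let $\cD$ be the empirical distribution of $n\ge Cb^2\gamma^{-2}\log(d/\gamma)$ independent samples from an arbitrary distribution, whose risk we denote by $R_\infty$. Then for every $k$, $B$ and $t\ge NT_k$,
\[
\E\,R_\infty(f_t)\le\inf_{f\in\mathcal F_k(B)}R_\infty(f)+C\gamma(1+B).
\]
\end{corollary}
The excess risk is thus of order $(1+B)b\sqrt{\log(dn)/n}$, essentially the bound known for exact $\ell_1$-constrained empirical risk minimization \citep{bach}. For example, if $\sigma(u)=\sin(bu)$ with $b=(k+2)\pi/2$, every $k$-sparse parity is a single neuron of $\mathcal V_k$. MMFLD then learns it under any distribution on the hypercube from $O(\log d)$ samples in time $\widetilde O(d^k)$.

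\section{The Learning Curve of Gated Networks}\label{sec:gated}
The bound $d^k$ charges each neuron for finding all of its coordinates. To let neurons share what they find, we give every input a trainable gate.

The \emph{gated network} has parameters $s\in[0,1]^d$ and $(a_i,w_i)\in[0,1]\times[0,1]^{2d+2}$ for $i\le N$. With $s_0:=1$, its neurons are
\[
\Phi_i(z)=\sigma\Big(\sum_{j=0}^ds_j(w_{ij}^+-w_{ij}^-)z_j\Big),
\]
and $f_\bx$, $F$ and $U$ are as in \eqref{eq:net}. Every scalar parameter is its own block. Under the prior, $a_i$ is uniform, $s_j\sim\mathrm{Beta}(1/d,1)$ and $w^\pm_{ij}\sim\mathrm{Beta}(N^{-4},1)$. All parameters follow \eqref{eq:wf} simultaneously. So the neurons run MMFLD on a cube, while the gates run mirror Langevin dynamics on the same objective.

\begin{assumption}[Sparse polynomial target]\label{a:target}
The input $z$ is uniform on $\{\pm1\}^d$, and $f_*(z)=\E[y\mid z]$ has degree at most $k$. Every nonzero coefficient of $f_*$ has absolute value at least $\theta\in(0,1]$. The loss is the square loss, and $\sigma$ is not a polynomial on $(-\frac18,\frac18)$.
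\end{assumption}
Any fixed $[-1,1]$-valued function of $k$ coordinates qualifies, with $\theta$ independent of $d$. In general $f_*$ may depend on up to $k/\theta^2$ coordinates.

\begin{definition}[Reachable part]
Let $\cS=\{S:\hat f_*(S)\ne0\}$ and $q\ge0$. Starting from $J=\emptyset$, repeatedly replace $J$ by $J\cup S$ for some $S\in\cS$ with $1\le|S\setminus J|\le q$. Call the final set $J_q$, and let $f_*^{(q)}=\E[y\mid z_{J_q}]=\sum_{S\subseteq J_q}\hat f_*(S)\chi_S$.
\end{definition}
The set $J_q$ does not depend on the order of the steps. The least $q$ with $f_*^{(q)}=f_*$ is the \emph{leap} of $f_*$ \citep{leap}.

\begin{theorem}\label{thm:curve}
Suppose Assumptions \ref{a:loss}--\ref{a:target} hold, with $N=N_0$ and $\gamma\le c\theta$. Train the gated network on the empirical risk of $n\ge N^C$ independent samples. Then for every $q\in\{0,\dots,k\}$,
\[
\E\big\|f_t-f_*^{(q)}\big\|_{L^2}^2\le\frac{C\gamma}\theta\qquad\text{whenever}\qquad N^Cd^{\,q}\le t\le N^{-C}d^{\,q+1}.
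\]
If $f_*^{(q)}=f_*$, the upper limit on $t$ may be replaced by $e^N$. The same conclusions hold for the simplex network for every $q$ such that $f_*^{(q)}$ has degree at most $q$.
\end{theorem}
The proof is in Appendices \ref{app:gates} and \ref{app:curve}. Choosing $\gamma=\theta/\log d$ gives the following limit.

\begin{corollary}\label{cor:limit}
Fix $k$ and $\sigma$, and let $d\to\infty$ with $\theta=d^{-o(1)}$. With width and sample size $d^{o(1)}$, the gated network satisfies $\E\|f_{d^\zeta}-f_*^{(\lfloor\zeta\rfloor)}\|^2_{L^2}\to0$ for every non-integer $\zeta>0$. If $\theta$ is fixed, the width and sample size are polylogarithmic in $d$.
\end{corollary}
For example, let $f_*=\frac14(z_1+z_1z_2+z_2z_3z_4+z_1z_4z_5z_6z_7)$. Up to logarithmic factors, the first two terms appear at time $d$, the third at time $d^2$, and the term of degree five at time $d^3$. For a single $k$-sparse parity, both networks are still near zero at time $d^k/\operatorname{polylog}(d)$ and have learned the target by time $d^k\operatorname{polylog}(d)$.

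\section{Discretization Analysis}\label{sec:discrete}
Following \citep{gukim}, we count evaluations of the objective and its derivatives, and we treat the diffusion between evaluations as a primitive. We consider two schemes.

The \emph{forward scheme} runs \eqref{eq:wf} with $\nabla U$ frozen on intervals of length $\eta$. It is the scheme analyzed in \citep{gukim}, except that the drift of the prior is kept inside the diffusion step.

The \emph{corrected scheme}, Algorithm \ref{alg}, uses the rejection method of \citet{beskos}; see also \citep{chen}. It needs only transitions of the diffusion with $U=0$. These are explicit mixtures of Dirichlet laws and can be sampled exactly \citep{jenkins}. It evaluates $U$ and $V:=\frac14\Gamma(U)-\frac12L_0U$, each at a cost of $O(nNd)$ operations on $n$ samples.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\REQUIRE current state $\bx$, step size $\eta$, bound $H\ge\|V\|_\infty$
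\REPEAT
\STATE Draw a Poisson process $\{\tau_j\}$ of rate $2H$ on $[0,\eta]$
\STATE Sample the solution $\mathbf Z$ of \eqref{eq:wf} with $U=0$ and $\mathbf Z_0=\bx$ at the times $\tau_j$ and $\eta$
\STATE Accept with probability $\min\{1,e^{-1-(U(\mathbf Z_\eta)-U(\bx))/2}\}\prod_j\frac{H-V(\mathbf Z_{\tau_j})}{2H}$
\UNTIL{accepted}
\RETURN $\mathbf Z_\eta$
\end{algorithmic}
\caption{One step of the corrected scheme}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:disc}
Suppose Assumptions \ref{a:loss} and \ref{a:par} hold. Let $d_*=1$ for the simplex network and $d_*=d$ for the gated network. For $t\ge1$ and $\varepsilon\in(0,\frac12]$, the law of $\bX_t$ can be sampled to total variation error $\varepsilon$
\begin{enumerate}[(i)]
\item by the forward scheme, with $N^Cd_*^2t^2/\varepsilon^2$ gradient evaluations;
\item by the corrected scheme, with $N^Cd_*t\log(t/\varepsilon)$ evaluations and transitions in expectation.
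\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:disc}. All our error measures are bounded by $4A^2$, so the preceding guarantees carry over with $\varepsilon=\gamma^7$. In particular, for $N=N_0$ the corrected scheme attains Theorem \ref{thm:oracle} with $\widetilde O(d^k)$ evaluations, and the forward scheme with $\widetilde O(d^{2k})$.

\section{Conclusion}
With the entropic mirror map and a sparse prior, mean-field Langevin training learns sparse features in polynomial time from very few samples. With gates, its learning curve is determined by the leap structure of the target. We have not optimized the powers of $N$, and we do not describe the short windows around $t=d^q$ in which the transitions occur. Our results concern Langevin dynamics and do not settle the conjecture of \citep{leap} about SGD. It remains to find the learning curve of the ungated network for general targets, and to treat nonsmooth activations.

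\newpage
\appendix

\section{Related Work}\label{app:related}
\paragraph{Learning with Langevin dynamics.} The closest results for MFLD are \citep{suzuki,mousavi}. The latter work allows arbitrary hidden directions, whereas we use sparsity in a known basis. Its running time is exponential in an effective dimension, except under additional assumptions on positively curved weight spaces. Recent work studies local convergence rates \citep{wang} and the statistics of the long-time limit \citep{shang}. For $\ell_1$-constrained networks, \citet{mcdonald} obtain polynomial-time sampling for the uniform prior and report risk bounds for a discrete prior, but not both together. Sparsity priors were combined with Langevin dynamics for linear regression in \citep{dt}.

\paragraph{Leaps and plateaus.} Staircases and the leap were developed in \citep{msp,leap}. The leap conjecture is proved in \citep{leap} for a subclass of Gaussian targets under layerwise training, and training on a fixed sample and growing support are listed there as open directions. \citet{bietti} establish plateaus for a two-timescale population gradient flow on Gaussian data. Reusing samples can defeat the leap for other algorithms \citep{dandi}, so lower bounds on a fixed sample are not automatic. \citet{edelman} use sparse initialization to trade width for samples when learning parities.

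\paragraph{Techniques.} Time-averaged Fisher information bounds are standard in non-log-concave sampling \citep{bala}. The principle that small Fisher information forces conditional laws close to equilibrium is due to \citep{cheng,liu}, and Lemma \ref{lem:resample} is a simple form of it. Monotonicity of the free energy is used for generalization and optimization in \citep{harel,tsipory}. Exploration by neurons of small amplitude appears in \citep{wei,conic}. Our comparison with a dynamics that does not see part of the target follows the lower bounds for noisy gradient descent in \citep{sandon,leap}. The pointwise bound in Proposition \ref{prop:fisher} and Theorem \ref{thm:stab} rest on Stein's analyticity theorem. We have not seen Theorem \ref{thm:stab} elsewhere.

\section{Proofs for Section \ref{sec:tools}}\label{app:tools}
Let $h_t=d\nu_t/d\nu_*=P_th_0$. Since $h_0$ is a probability density, warmness gives $|\log h_0|\le\Lambda$, and hence $|\log h_t|\le\Lambda$ for all $t$.

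We use the following theorem of \citet[Chapter III]{stein}. For $1<p<\infty$, a symmetric Markov semigroup extends to a holomorphic family of contractions of $L^p$ on the sector $|\arg t|<\frac\pi2(1-|2/p-1|)$.

Take the conjugate exponents $p=1+1/\Lambda$ and $p'=\Lambda+1$. For both, the sector has half-angle $\pi/(\Lambda+1)$, whose sine is at least $1/\Lambda$. Cauchy's estimate therefore bounds $LP_t$ by $\Lambda/t$ on both spaces. Moreover $\|h_t\|_p^p\le\|h_t\|_\infty^{p-1}\le e$. Thus
\begin{equation}\label{eq:stein}
\|h_t\|_p\le e,\qquad\|Lh_t\|_1\le\frac{e\Lambda}t,\qquad\|LP_t\varphi\|_{p'}\le\frac\Lambda t\|\varphi\|_\infty ,
\end{equation}
with all norms taken under $\nu_*$.

\begin{proof}[Proof of Proposition \ref{prop:fisher}]
We have $\frac d{dt}\KL(\nu_t\sep\nu_*)=\int\log h_t\,Lh_t\,d\nu_*=-4\cE(\nu_t)$. The first claim follows from $\KL(\nu_0\sep\nu_*)\le\Lambda$. The second follows from $4\cE(\nu_t)\le\Lambda\|Lh_t\|_1\le e\Lambda^2/t$.
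\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
Let $\xi=U'-U$ and $U_\rho=U+\rho\xi$ for $\rho\in[0,1]$. Oscillation is convex, so $\nu_0$ is $\Lambda$-warm for every $U_\rho$. Fix $t>0$ and a smooth $\varphi$ with $|\varphi|\le1$. Below, $L$, $P_\tau$, $h_\tau$ and $\nu_*$ refer to $U_\rho$, and $\varphi_\tau:=P_{t-\tau}\varphi$.

Let $M^\xi$ be the martingale part of $\xi(X_\tau)$. Differentiating the Girsanov density gives $\partial_\rho\E\varphi(X_t)=-\frac12\E[\varphi(X_t)M^\xi_t]$. The bracket of $M^\xi$ with the martingale $\varphi_\tau(X_\tau)$ is $2\int\Gamma(\xi,\varphi_\tau)\,d\tau$. Integrating by parts in space,
\[
\partial_\rho\E\varphi(X_t)=-\int_0^t\!\!\int h_\tau\Gamma(\xi,\varphi_\tau)\,d\nu_*d\tau=\int_0^t\!\!\int\xi\,\big(\Gamma(h_\tau,\varphi_\tau)+h_\tau L\varphi_\tau\big)\,d\nu_*d\tau .
\]

For the first term, note that $\frac d{d\tau}\int h_\tau\varphi_\tau^2\,d\nu_*=2\int h_\tau\Gamma(\varphi_\tau)\,d\nu_*$. Cauchy--Schwarz and Proposition \ref{prop:fisher} give
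\[
\int_0^t\!\!\int|\Gamma(h_\tau,\varphi_\tau)|\le\Big(\int_0^t\!\!\int\frac{\Gamma(h_\tau)}{h_\tau}\Big)^{1/2}\Big(\int_0^t\!\!\int h_\tau\Gamma(\varphi_\tau)\Big)^{1/2}\le\sqrt{\Lambda/2}.
\]

For the second term, split the time interval at $t/2$. On $[0,t/2]$, H\"older's inequality and \eqref{eq:stein} give $\|h_\tau L\varphi_\tau\|_1\le e\Lambda/(t-\tau)$, which integrates to $e\Lambda\log2$. On $[t/2,t]$, write
\[
h_\tau L\varphi_\tau=\varphi_\tau Lh_\tau-\partial_\tau(h_\tau\varphi_\tau).
\]
By \eqref{eq:stein}, the $L^1$ norm of the first summand again integrates to at most $e\Lambda\log2$. The second summand integrates to two boundary terms, each of $L^1$ norm at most $1$.

Altogether $|\partial_\rho\E\varphi(X_t)|\le(\sqrt{\Lambda/2}+2e\Lambda\log2+2)\|\xi\|_\infty\le7\Lambda\|\xi\|_\infty$. Integrating over $\rho$ and taking the supremum over $\varphi$ bounds $2\,\TV(\nu_t,\nu_t')$ by the same quantity.
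\end{proof}

\section{Deferred Proofs and Results}

\subsection{Resampling}
For a set $I$ of blocks, let $\Gamma_I$ and $\cE_I$ be the parts of $\Gamma$ and $\cE$ that come from $I$. Let $m$ be the conditional law of $x_I$ under $\nu_*$, given the other blocks.

\begin{lemma}\label{lem:resample}
Let $\nu=u^2\nu_*$ with $u$ smooth and positive, and let $E$ be an event that does not depend on $x_I$.
\begin{enumerate}[(i)]
\item Suppose that, on $E$, we have $0\le\varphi\le1$ and $\Var_m(v)\le K\int\Gamma_I(v)\,dm$ for all smooth $v$. Then each of $\E_\nu[1_E\varphi]$ and $\E_\nu[1_E\,m(\varphi)]$ is at most twice the other plus $4K\cE_I(\nu)$.
\item Suppose that, on $E$, the oscillation of $U$ in $x_I$ is at most $\omega$, and a fresh draw of $x_I$ from the prior lands in an event $E'$ with probability at least $p$. Then $\nu(E)\le4e^{2\omega}p^{-1}\big(\nu(E\cap E')+\cE_I(\nu)\big)$.
\end{enumerate}
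\end{lemma}
\begin{proof}
Fix the other blocks and start from $u(x_I)^2\le2u(x_I')^2+2(u(x_I)-u(x_I'))^2$. Multiply by $\varphi(x_I)$ or by $\varphi(x_I')$, and integrate against $m\otimes m$. The last term contributes at most $4\Var_m(u)$. Integrating over $E$ gives (i). For (ii), apply (i) to $\varphi=1_{E'}$. Here $m(E')\ge e^{-\omega}p$, and we may take $K=e^\omega$ by \eqref{eq:pi} and bounded perturbation.
\end{proof}

\subsection{The amplitude of one neuron}
This subsection applies to both networks. We begin with two a priori bounds.

Since $\ell(u,y)\le2+u^2$ and $|f_\bx|\le A$, we have $0\le U\le3N_0N$. For any smooth potential with values in this range,
\begin{equation}\label{eq:warm}
\nu_0\text{ is $\Lambda$-warm with }\Lambda=4N_0N,\qquad\text{and}\qquad\nu_t\le e^{2\Lambda}\pi\quad\text{for all }t .
\end{equation}

Next, $\E_{\nu_t}F+\frac\lambda N\KL(\nu_t\sep\pi)$ equals $\frac\lambda N\KL(\nu_t\sep\nu_*)$ up to a constant, so it is nonincreasing. Under $\nu_0$, each $Aa_i$ is a standard exponential variable conditioned to be at most $A$. Hence $\E_{\nu_0}F\le4+\gamma$ and $\KL(\nu_0\sep\pi)\le N\log(2A)$. It follows that $\E_{\nu_t}F\le6$ for all $t$.

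Call $\nu$ \emph{admissible} if $d\nu/d\nu_*$ is smooth and positive, $\nu$ is exchangeable in the neurons, and $\E_\nu F\le6$. Each $\nu_t$ is admissible, and so are its time averages.

We single out the first neuron. Write $\cE_1$ for the part of $\cE(\nu)$ that comes from $(a_1,w_1)$, and define
\[
f^-=f_\bx-\tfrac ANa_1\Phi_1,\qquad g(\psi)=-\E_\cD\big[\ell'(f^-(z),y)\,\psi(z)\big],\qquad D=\{a_1\le\tfrac1{4N_0}\},\qquad\beta=\tfrac A\lambda .
\]
The linear functional $g$ measures correlation with the residual of the other neurons. It does not depend on $(a_1,w_1)$, and $|g(\psi)|\le M\|\psi\|_\infty$. On the event $D$, the first neuron is dormant.

\begin{lemma}\label{lem:neuron}
Let $\nu$ be admissible.
\begin{enumerate}[(i)]
\item If $E$ does not depend on $a_1$, then $\nu(E)\le C\gamma^2+CN_0\,\nu(E\cap D)+CN_0^2\cE_1$.
\item Suppose that $E$ does not depend on $(a_1,w_1)$ and that, on $E$, a fresh draw of $w_1$ from the prior satisfies $g(\Phi_1)\ge2\gamma$ with probability at least $p$. Then $\nu(E\cap D)\le Cp^{-1}(e^{-\beta\gamma/2}+N_0\cE_1)$.
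\item Suppose that $\cE_1\le N_0^{-2}$ and $\|f^\circ\|_\infty\le B$, and that $g(f^\circ)\le\varepsilon$ outside an event $E$, where $\varepsilon\ge0$. Then
\[
\E_\nu F\le R(f^\circ)+\varepsilon+CB\sqrt{\nu(E)}+C\lambda(1+B).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\kappa=\beta(\gamma-g(\Phi_1))$. It does not depend on $a_1$, and $|\kappa|\le4N_0$. By Taylor's formula,
\begin{equation}\label{eq:taylor}
0\le U-U|_{a_1=0}-\kappa a_1\le\frac{A^2}{2\lambda N}\le\frac12 .
\end{equation}
So the conditional law $m$ of $a_1$ is within a factor $e^{1/2}$ of the density $m_0\propto e^{-\kappa a}$ on $[0,1]$.

We first bound its Poincar\'e constant. The uniform law has spectral gap $2$. By rescaling, every interval $I\subseteq[0,1]$ satisfies
\[
\iint_{I\times I}(v(a)-v(a'))^2\,da\,da'\le\int_Ia(1-a)v'(a)^2\,da .
\]
Integrate this over the superlevel sets of $m_0$, and use $m_0(a)m_0(a')\le(1+|\kappa|)\min\{m_0(a),m_0(a')\}$. The result is $\Var_{m_0}(v)\le\frac{1+|\kappa|}2\int\Gamma(v)\,dm_0$. Hence Lemma \ref{lem:resample}(i) applies to the block $a_1$ with $K=CN_0$.

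(i) Admissibility gives $\E_\nu a_1\le6/(\gamma A)=6\gamma^2$. If $\kappa<0$, then $m(a_1\ge\frac12)\ge c$. Therefore
\[
\nu(\kappa<0)\le C\nu(a_1\ge\tfrac12)+CN_0\cE_1\le C\gamma^2+CN_0\cE_1 .
\]
If $\kappa\ge0$, then $m(D)\ge c/N_0$. Therefore $\nu(E,\kappa\ge0)\le CN_0(\nu(E\cap D)+N_0\cE_1)$. Add the two bounds.

(ii) On $D$, \eqref{eq:taylor} shows that the oscillation of $U$ in $w_1$ is at most $3$. Lemma \ref{lem:resample}(ii) gives
\[
\nu(E\cap D)\le Cp^{-1}\big(\nu(D,\ \kappa\le-\beta\gamma)+\cE_1\big).
\]
If $\kappa\le-\beta\gamma$, translating $D$ by $\frac12$ shows that $m(D)\le Ce^{-\beta\gamma/2}$. Lemma \ref{lem:resample}(i) then gives $\nu(D,\kappa\le-\beta\gamma)\le Ce^{-\beta\gamma/2}+CN_0\cE_1$.

(iii) If $\kappa\ge0$, then $m(\kappa a_1)\le e^{1/2}$. Lemma \ref{lem:resample}(i), applied on $\{\kappa\ge0\}$ to $\varphi=\kappa a_1/(4N_0)$, gives $\E_\nu[\kappa a_1]\le C+CN_0^2\cE_1\le C$. By convexity of $\ell$,
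\[
F-R(f^\circ)\le\frac AN\sum_ia_i\big(\gamma+\E_\cD[\ell'(f_\bx,y)\Phi_i]\big)-\E_\cD[\ell'(f_\bx,y)f^\circ].
\]
Take expectations and use exchangeability to keep only $i=1$. Replacing $f_\bx$ by $f^-$ costs at most $\frac AN(A+B)\le\lambda(1+B)$. Thus
\[
\E_\nu F-R(f^\circ)\le\lambda\E_\nu[\kappa a_1]+\E_\nu g(f^\circ)+\lambda(1+B).
\]
Finally, $(\ell')^2\le2\ell$ gives $|g(f^\circ)|\le B(\sqrt{2R(f_\bx)}+1)$, so $\E_\nu g(f^\circ)^2\le CB^2$. By Cauchy--Schwarz, $\E_\nu g(f^\circ)\le\varepsilon+CB\sqrt{\nu(E)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}\label{app:oracle}
The next lemma is a version of Maurey's sampling argument adapted to the Dirichlet prior.

\begin{lemma}[Prior mass]\label{lem:mass}
If $g(\sigma_v)\ge4\gamma$ for some $v\in\mathcal V_k$, then $w\sim\Dir(\alpha)$ satisfies $g(\sigma_{w^+-w^-})\ge2\gamma$ with probability at least $p:=r^{-4}(rd)^{-\min(k,r)}$.
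\end{lemma}
\begin{proof}
Form $w^\circ\in\Delta_{2d+2}$ from the positive and negative parts of $v$, and split the leftover mass equally between the two bias coordinates. Draw $\mathbf n\sim\mathrm{Multinomial}(r,w^\circ)$ and then $W\sim\Dir(\alpha+\mathbf n)$.

Fix $z$ and let $Y=\langle W^+-W^-,z\rangle$. Since $|\alpha|=4$ and $\alpha^+=\alpha^-$,
\[
\E Y=\frac r{r+4}\langle v,z\rangle,\qquad\Var(Y)\le\frac1{r+5}+\frac r{(r+4)^2}\le\frac2r .
\]
Hence $|\E\sigma(Y)-\sigma_v(z)|\le(4b+b^2)/r\le\gamma/M$, and so $\E\,g(\sigma_{W^+-W^-})\ge3\gamma$. This random variable is at most $M$. It is therefore at least $2\gamma$ with probability at least $\gamma/M\ge1/r$.

It remains to compare the law of $W$ with the prior. Write $(x)_j$ for the rising factorial. We have $(4)_r=r!\binom{r+3}3\le r!\,r^3$ and $(1)_j=j!$, and also $(1/d)_j\ge j!/(rd)$ for $1\le j\le r$. At most $\min(k,r)$ non-bias entries of $\mathbf n$ are nonzero. Consequently
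\[
\frac{d\,\Dir(\alpha+\mathbf n)}{d\,\Dir(\alpha)}(w)=\frac{(4)_r}{\prod_j(\alpha_j)_{n_j}}\prod_jw_j^{n_j}\le r^3(rd)^{\min(k,r)}\,\frac{r!}{\prod_jn_j!}\prod_jw_j^{n_j}\le r^3(rd)^{\min(k,r)}.
\]
Averaging over $\mathbf n$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Let $\nu=\nu_t$ for the first claim and $\nu=\frac1t\int_0^t\nu_\tau d\tau$ for the second. Exchangeability gives $\cE_1=\cE(\nu)/N$. By Proposition \ref{prop:fisher}, \eqref{eq:warm} and the convexity of $\cE$, we have $\cE_1\le16N_0^2/T_k$ in both cases.

Let $E=\{\max_{v\in\mathcal V_k}g(\sigma_v)\ge4\gamma\}$. Lemmas \ref{lem:neuron}(i), \ref{lem:neuron}(ii) and \ref{lem:mass} give
\[
\nu(E)\le C\gamma^2+CN_0p^{-1}e^{-\beta\gamma/2}+CN_0^2p^{-1}\cE_1 .
\]
Note that $r\le12b^2\gamma^{-4}\le N_0$. Thus
\[
\beta\gamma\ge\tfrac{C_0}{12}\,r\log(bd/\gamma),\qquad\log\frac{N_0}{p\gamma^2}\le Cr\log(bd/\gamma)+\log C_0 ,
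\]
with $C$ independent of $C_0$. So the second term is at most $C\gamma^2$ once $C_0$ is large. The third term is at most $C\gamma^2$, and $\cE_1\le N_0^{-2}$, once the power of $N_0$ in $T_k$ is large.

Outside $E$, every $f^\circ\in\mathcal F_k(B)$ satisfies $g(f^\circ)\le4\gamma B$. Lemma \ref{lem:neuron}(iii) completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor:gen}}
Consider networks with total amplitude at most $\rho\ge1$ whose neurons have $\ell_1$ norm at most $\rho'\ge1$, and suppose the loss is $M$-Lipschitz on their range. Symmetrization, contraction and the Rademacher bound for the $\ell_1$ ball \citep{bm,bach} give
\begin{equation}\label{eq:rad}
\E\sup_f|R(f)-R_\infty(f)|\le CMb\rho\rho'\sqrt{\log(d)/n}.
\end{equation}

Here $M=\rho'=1$. Let $Z_\rho=\sup_{\mathcal F_d(\rho)}|R-R_\infty|$. By the choice of $n$, $\E Z_\rho\le\gamma\rho/4$. The loss takes values in $[0,2\rho]$, so McDiarmid's inequality gives $\Pr(Z_\rho>\gamma\rho/2)\le e^{-n\gamma^2/32}\le\gamma^8$. There are at most $A$ powers of two in $[1,2A]$. With probability at least $1-\gamma^5$, we therefore have $Z_\rho\le\gamma\rho/2$ for all of them.

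On this event, take the least such $\rho$ with $\rho\ge\frac AN\sum_ia_i$. This gives $R_\infty(f_\bx)\le F(\bx)+\gamma$ for every $\bx$. Off the event, $R_\infty(f_\bx)\le2\gamma^{-3}$. Hence $\E R_\infty(f_t)\le\E F(\bX_t)+2\gamma$. Apply Theorem \ref{thm:oracle} conditionally on the sample, and use $\E\inf R\le\inf R_\infty$. \qed

\subsection{Opening the gates}\label{app:gates}
In this subsection and the next, $N=N_0$, the inputs lie in $\{\pm1\}^d$, and $\gamma\le c$. Set $\delta=N^{-3}$. We call gate $j$ \emph{closed} if $s_j<\delta$, and \emph{open} otherwise.

\begin{lemma}\label{lem:parity}
There is $B_k\ge1$, depending only on $k$ and $\sigma$, with the following property. For $|S|\le k$, each of $\pm\chi_S$ equals $\int\sigma_v\,d\varrho(v)$ on $\{\pm1\}^d$, where $\varrho\ge0$ has mass at most $B_k$ and is carried by vectors $v$ supported on $S\cup\{0\}$ with $\|v\|_1\le\frac18$.
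\end{lemma}
\begin{proof}
Choose $u\in(-\frac18,\frac18)$ with $\sigma^{(|S|)}(u)\ne0$, and let $\epsilon_j$ be independent uniform signs. Substituting $\epsilon_j\mapsto\epsilon_jz_j$ gives
\[
\E_\epsilon\Big[\chi_S(\epsilon)\,\sigma\Big(u+h\sum_{j\in S}\epsilon_jz_j\Big)\Big]=\chi_S(z)\,\E_\epsilon\Big[\chi_S(\epsilon)\,\sigma\Big(u+h\sum_{j\in S}\epsilon_j\Big)\Big].
\]
The last expectation is $h^{|S|}(\sigma^{(|S|)}(u)+o(1))$, which is nonzero for small $h>0$. Negative coefficients are absorbed by the oddness of $\sigma$.
\end{proof}

The next lemma shows that a factor $d$ is paid only for closed gates.

\begin{lemma}\label{lem:gates}
Let $\nu$ be admissible for the gated network, and let $Q\subseteq S\subseteq[d]$ with $|S|\le k$. Let $E_{S,Q}$ be the event that $Q$ is the set of closed gates in $S$, that $\sum_{j\in[d]\setminus S}s_j\le N^3$, and that $|g(\chi_S)|\ge6B_k\gamma$. Then
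\[
\nu(E_{S,Q})\le C\gamma^2+N^Cd^{|Q|}\big(e^{-\beta\gamma/2}+\cE(\nu)\big).
\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:neuron}(i), it suffices to bound $\nu(E_{S,Q}\cap D)$. Write $\nu=u^2\nu_*$ and $\cE=\cE(\nu)$.

\emph{Column} $j$ consists of $s_j$ and the $2N$ weights $w^\pm_{ij}$. Call it \emph{silent} if $s_j\le\delta$ or if all its weights are at most $\delta$. Deleting a silent column changes $f_\bx$ and $f^-$ by at most $Ab\delta$, and it changes $U$ by at most $\frac N\lambda MAb\delta\le1$.

Let $g_Q$ be the functional $g$ computed with the columns in $Q$ deleted. When these columns are silent, $|g(\chi_S)-g_Q(\chi_S)|\le kAb\delta\le\gamma$. Hence $E_{S,Q}\cap D$ is contained in
\[
E_0:=D\cap\Big\{|g_Q(\chi_S)|\ge5B_k\gamma,\ \sum_{j\in[d]\setminus S}s_j\le N^3\Big\}.
\]
We raise every gate in $S$ to $\frac14$ by moves that preserve $E_0$, and then resample the first neuron.

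\emph{Step 1: open gates.} Fix $j\in S\setminus Q$. Let $T_\tau$ multiply $s_j$ by $e^\tau$ and the weights of column $j$ by $e^{-\tau}$. This preserves every neuron, hence also $U$ and $E_0$. Let $E'$ be the intersection of $E_0$ with any conditions on the other gates. For $1\le i\le\log_2(1/\delta)$, let
\[
E_i'=E'\cap\{2^{-i-2}\le s_j<2^{-i-1}\},\qquad\tau_i=i\log2 .
\]
For $\tau\le\tau_i$, the map $T_\tau$ sends $E'_i$ injectively into $\{s_j\le\frac12\}$. It multiplies the prior measure by $\exp(\tau/d-2N^{-3}\tau)\ge\frac12$. The weights of column $j$ are at most $e^{-\tau}$ after the map, so the squared speed of the flow in the metric $G^{-1}$ is
\[
\frac{s_j}{1-s_j}+\sum_{w\text{ in column }j}\frac{w}{1-w}\le1+\frac{2N}\tau .
\]
Apply Minkowski's inequality in $L^2(E_i',\nu_*)$ to $u=u\circ T_{\tau_i}-\int_0^{\tau_i}\partial_\tau(u\circ T_\tau)\,d\tau$. Changing variables gives
\[
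\sqrt{\nu(E_i')}\le\sqrt{2\nu(E',s_j\ge\tfrac14)}+\sqrt{2\cE}\int_0^{\tau_i}\sqrt{1+2N/\tau}\,d\tau .
\]
Squaring and summing over $i$ yields $\nu(E',s_j\ge\delta)\le N^C(\nu(E',s_j\ge\frac14)+\cE)$. Do this for each $j\in S\setminus Q$ in turn. With $E_1:=E_0\cap\{s_j\ge\frac14\text{ for }j\in S\setminus Q\}$, we obtain
\[
\nu(E_{S,Q}\cap D)\le N^C\big(\nu(E_1,\ s_j<\delta\text{ for }j\in Q)+\cE\big).
\]

\emph{Step 2: closed gates.} The event $E_1$ does not depend on the columns in $Q$. Let $E_2$ be the event that all weights in these columns are at most $\delta$. Its prior probability is $\delta^{2|Q|N^{-3}}\ge c$. While the gates in $Q$ are closed, the oscillation of $U$ in these weights is at most $2k$. Lemma \ref{lem:resample}(ii) gives
\[
\nu(E_1,\ s_j<\delta\text{ for }j\in Q)\le C\big(\nu(E_1\cap E_2)+\cE\big).
\]
On $E_2$, the oscillation of $U$ in the gates $s_Q$ is at most $2k$. Also $\pi(s_j\ge\frac14)=1-4^{-1/d}\ge\frac1{2d}$. A second application of Lemma \ref{lem:resample}(ii) gives
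\[
\nu(E_1\cap E_2)\le Cd^{|Q|}\big(\nu(E_3\cap D)+\cE\big),
\]
where
\[
E_3:=\Big\{s_j\ge\tfrac14\text{ for }j\in S,\ \ \sum_{j\in[d]\setminus S}s_j\le N^3,\ \ |g(\chi_S)|\ge4B_k\gamma\Big\}.
\]
Here we passed from $g_Q$ back to $g$, using that the columns in $Q$ are silent on $E_2$.

\emph{Step 3: the first neuron.} The event $E_3$ does not depend on $(a_1,w_1)$. On it, Lemma \ref{lem:parity} provides a vector $v$ supported on $S\cup\{0\}$ with $\|v\|_1\le\frac18$ and $g(\sigma_v)\ge4\gamma$. For $j\in S\cup\{0\}$, write $v_j=s_j(w_j^{\circ+}-w_j^{\circ-})$ with $w_j^{\circ\pm}\in[0,\frac12]$.

Draw $w_1$ from the prior. Each coordinate has density at least $N^{-4}$. So with probability at least $N^{-5(2k+2)}$, we have $w_{1j}^\pm\in[w_j^{\circ\pm},w_j^{\circ\pm}+1/N]$ for all $j\in S\cup\{0\}$. Independently, $\sum_{j\in[d]\setminus S}s_j(w_{1j}^++w_{1j}^-)$ has mean at most $2/N$, so it is at most $4/N$ with probability at least $\frac12$.

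When both events occur, $|g(\Phi_1)-g(\sigma_v)|\le Mb(k+5)/N\le2\gamma$. Lemma \ref{lem:neuron}(ii) now gives $\nu(E_3\cap D)\le N^C(e^{-\beta\gamma/2}+\cE)$. Combining the three steps proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:curve}}\label{app:curve}
We compare three potentials. The potential $U^{\rm emp}$ uses the sample, and $U^{\rm pop}$ uses the population. The potential $U^0$ uses the population with the label replaced by $f_*^{(q)}(z)\in[-1,1]$.

For the simplex network, read $\|s\|_1$ as $0$ below. For the gated network, $\E_\pi e^{\|s\|_1}\le(1+2/d)^d\le e^2$. So \eqref{eq:warm} implies, for each of the three potentials,
\begin{equation}\label{eq:sparse}
\nu_t(\|s\|_1\ge N^3)\le e^{8N^2+2-N^3}\le e^{-N^2}.
\end{equation}
Since $\gamma\le c$, we have $d^{k+1}\le e^N$, so $t\le e^N$ in all cases.

\emph{Step 1: the dynamics for $U^0$ learns $f_*^{(q)}$.} Consider first the gated network. Let $\cS_q=\{S\in\cS:S\subseteq J_q\}$. Parseval's identity gives $|\cS|\le\theta^{-2}$ and $\sum_S|\hat f_*(S)|\le\theta^{-1}$.

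Let $E$ be the union of $\{\|s\|_1\ge N^3\}$ and the events $E_{S,Q}$ with $S\in\cS_q$ and $|Q|\le q$. We have $\cE(\nu_t)\le16N^4/t$ by Proposition \ref{prop:fisher}, and $\beta\gamma\ge\gamma^{-4}\log(d/\gamma)$. For $\gamma\le c$ and $t\ge N^Cd^q$, Lemma \ref{lem:gates} and \eqref{eq:sparse} therefore give $\nu_t(E)\le C\gamma^2/\theta^2$.

Order $\cS_q$ so that each set has at most $q$ elements outside the union of its predecessors. We claim that, outside $E$, every $S\in\cS_q$ satisfies $|g(\chi_S)|<6B_k\gamma$ and has all its gates open. Suppose this holds for the predecessors of $S$. Then at most $q$ gates of $S$ are closed, so $|g(\chi_S)|<6B_k\gamma$ by the definition of $E$. For the square loss, $g(\chi_S)=\hat f_*(S)-\widehat{f^-}(S)$. Hence
\[
|\widehat{f^-}(S)|>\theta-6B_k\gamma>Ab\delta .
\]
If some gate $j\in S$ were closed, $f^-$ would be uniformly within $Ab\delta$ of a function independent of $z_j$, and so $|\widehat{f^-}(S)|\le Ab\delta$. This proves the claim.

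Consequently $g(f_*^{(q)})\le6B_k\gamma/\theta$ outside $E$. Lemma \ref{lem:neuron}(iii) with $B=1$ gives $\E\|f_t-f_*^{(q)}\|_{L^2}^2\le C\gamma/\theta$.

For the simplex network, suppose that $f_*^{(q)}$ has degree at most $q$. By Lemma \ref{lem:parity}, it agrees on the hypercube with an element of $\mathcal F_q(B_k/\theta)$. Theorem \ref{thm:oracle} then gives the same bound for $t\ge N^Cd^q$.

\emph{Step 2: from $U^0$ to $U^{\rm pop}$.} Up to an additive constant,
\[
U^{\rm pop}-U^0=-\frac N\lambda\sum_{S\in\cS\setminus\cS_q}\hat f_*(S)\,\hat f_\bx(S).
\]
If $f_*^{(q)}=f_*$, the two dynamics coincide. Otherwise Cauchy--Schwarz gives
\[
\Gamma(U^{\rm pop}-U^0)\le\frac{N^2}{\lambda^2}\sum_{S\in\cS\setminus\cS_q}\Gamma\big(\hat f_\bx(S)\big).
\]
Parseval's identity and direct differentiation give
\[
\sum_{S\subseteq[d]}\Gamma\big(\hat f_\bx(S)\big)=\E_z\,\Gamma\big(f_\bx(z)\big)\le3A^2b^2(1+\|s\|_1).
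\]
By \eqref{eq:sparse}, the right side has expectation at most $N^C$ at all times.

The dynamics for $U^0$ is invariant under permutations of the input coordinates outside $J_q$. Hence $\E\,\Gamma(\hat f_\bx(S))$ is constant on the orbit of $S$. Every $S\in\cS\setminus\cS_q$ has between $q+1$ and $k$ elements outside $J_q$. We may assume that the time window is nonempty, so that $d$ exceeds a large power of $N$ and $|J_q|\le k/\theta^2\le d/2$. Each such orbit then has at least $cd^{q+1}$ elements.

It follows that $\E\,\Gamma(U^{\rm pop}-U^0)\le N^Cd^{-q-1}$ along the dynamics for $U^0$. By \eqref{eq:girsanov} and Pinsker's inequality, the two laws at time $t$ are within $1/N$ in total variation for $t\le N^{-C}d^{q+1}$, after enlarging $C$.

\emph{Step 3: from $U^{\rm pop}$ to $U^{\rm emp}$.} Let $\xi=U^{\rm emp}-U^{\rm pop}$. Let $\omega\in[0,1]$ be a smooth, $2$-Lipschitz function of $\|s\|_1$ that equals $1$ below $N^3$ and $0$ above $N^3+1$. Where $\omega\ne0$, all neurons have $\ell_1$ norm at most $N^3+2$. So \eqref{eq:rad} gives $\E\|\omega\xi\|_\infty\le N^C/\sqrt n$.

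The potential $U^{\rm pop}+\omega\xi$ lies pointwise between $U^{\rm pop}$ and $U^{\rm emp}$, so \eqref{eq:warm} applies to it. By Theorem \ref{thm:stab}, its law is within $16N^2\|\omega\xi\|_\infty$ of the law for $U^{\rm pop}$ at every time. The expectation of this bound is at most $1/N$ when $n$ exceeds a large power of $N$.

The remaining difference is $(1-\omega)\xi$. There are at most $6Nd$ blocks and its first derivatives are at most $N^C$, so $\Gamma((1-\omega)\xi)\le N^Cd\,1\{\|s\|_1\ge N^3\}$. By \eqref{eq:girsanov} and \eqref{eq:sparse}, it contributes relative entropy at most $tN^Cde^{-N^2}\le N^{-2}$.

In total, the laws for $U^{\rm emp}$ and $U^0$ are within $3/N$ in expected total variation. Since $\|f_\bx-f_*^{(q)}\|_{L^2}^2\le4A^2\le4\lambda N$, the bound of Step 1 changes by at most $12\lambda\le C\gamma$. \qed

\subsection{Proof of Theorem \ref{thm:disc}}\label{app:disc}
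There are at most $6Nd_*$ blocks. The inputs are bounded by $1$, so every partial derivative of $U$ of order one, two or three is bounded by $N^C$. On one block, the entries of $G$ have absolute sum at most $2$, and the drift of the prior has $\ell_1$ norm at most $8$. Hence, with $H=N^Cd_*$,
\[
|V|,\ \Gamma(\varphi),\ |L\varphi|\le H\qquad\text{for }\varphi=U\text{ and for every }\varphi=\partial_jU .
\]
By It\^o's formula, the increment of such a $\varphi(\bX)$ over a time at most $\eta$ is a drift of size at most $H\eta$ plus a martingale with bracket at most $2H\eta$. We take $\eta\le1/H$ with $t/\eta$ an integer.

(i) The sub-Gaussian maximal inequality bounds the expected squared $\ell_\infty$ norm of the increment of $\nabla U(\bX)$ within a step by $CH\eta\log(Nd)$. On each block, $\langle e,Ge\rangle\le\|e\|_\infty^2$. By \eqref{eq:girsanov}, the relative entropy of the exact path law with respect to that of the forward scheme is at most $N^Cd_*^2t\eta$. Choose $\eta$ to make this at most $\varepsilon^2$, and apply Pinsker's inequality.

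(ii) By Girsanov's theorem and It\^o's formula, the path law of \eqref{eq:wf} on $[0,\eta]$, started at $\bx$, has density
\[
\exp\Big(-\tfrac12\big(U(\mathbf Z_\eta)-U(\bx)\big)-\int_0^\eta V(\mathbf Z_\tau)\,d\tau\Big)
\]
with respect to the law for $U=0$. Given the path, the product in Algorithm \ref{alg} has expectation $\exp(-H\eta-\int_0^\eta V(\mathbf Z_\tau)\,d\tau)$. One trial therefore accepts a point of $d\bx'$ with probability
\[
e^{-1-H\eta}\min\big\{1,e^{1+(U(\bx')-U(\bx))/2}\big\}\,P_\eta(\bx,d\bx').
\]
The minimum equals $1$ unless $U(\bx')<U(\bx)-2$. Under $P_\eta(\bx,\cdot)$, this requires the martingale part of $U$ to fall below $-1$, which has probability at most $e^{-1/(4H\eta)}$.

So each step has total variation error at most $e^{-1/(4H\eta)}$. It uses $O(1)$ trials in expectation, each with $O(1)$ evaluations and transitions in expectation. Taking $\eta\asymp c/(H\log(Ht/\varepsilon))$ makes the total error over $t/\eta$ steps at most $\varepsilon$. The factor $\log H$ is absorbed into $N^C$. \qed

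\end{document}
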